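# Error regions in quantum state tomography: hardness from the circumradius of state space

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error region for a quantum state can be made smaller by discarding all matrices that are not positive semidefinite. Suess, Rudnicki, Maciel and Gross showed that this step leads to NP-hard problems, in both frequentist and Bayesian statistics. We derive their two results from one identity: in a norm built from a graph, the circumradius of state space is an explicit function of the clique number. The frequentist result then follows from the Cauchy–Schwarz inequality, and the Bayesian one from the scaling of volume. The proofs also show that both problems stay hard for regions centered at the maximally mixed state and at inverse polynomial accuracy.

## 1. Introduction

A finite number of measurements cannot determine a quantum state exactly. Quantum state tomography (QST) therefore reports an error region along with its estimate. For Gaussian data the natural regions are ellipsoids, and they are easy to compute as long as one ignores that density matrices are positive semidefinite (psd).

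Suess, Rudnicki, Maciel and Gross [1] proved that positivity destroys this tractability. It is NP-hard to decide whether a confidence ellipsoid leaves the set of states [1, Thm. 2]. It is also NP-hard to compute the smallest credible region of a Gaussian restricted to that set [1, Thm. 3].

In this work, we give short proofs of both statements. The only outside fact they use is the NP-hardness of the clique problem.

The two subsections below fix notation and review earlier work. Section 2 treats confidence regions and Section 3 treats credible regions. The complete hardness proofs are Appendices B and C. Appendix D is a supplement on which they do not depend.

### 1.1. Geometry of quantum states

Let $\mathcal S$ be the affine space of Hermitian $d\times d$ matrices of trace one. Its dimension is $N=d^2-1$, and its psd elements form a convex body $\mathcal S^+$.

A *Bloch basis* is a family of traceless Hermitian matrices $\sigma_1,\dots,\sigma_N$ with $\operatorname{tr}\sigma_i\sigma_j=2\delta_{ij}$. The coordinates $x_i(\varrho)=\operatorname{tr}\sigma_i\varrho$ of $\varrho\in\mathcal S$ satisfy

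$$
\varrho=\frac{\mathbb 1}{d}+\frac12\sum_i x_i(\varrho)\,\sigma_i,
\qquad
\sum_i x_i(\varrho)^2=2\operatorname{tr}\varrho^2-\frac2d. \tag{1}
$$

Our instances use the basis of Appendix A, which contains the matrices $X_{ab}=|a\rangle\langle b|+|b\rangle\langle a|$ for $a<b$. Numerical inputs are rational and written in binary.

### 1.2. State of the art

The frequentist proof in [1] (see also the thesis [2]) adapts a reduction of Ben-Tal and Nemirovski [3]. It encodes a balanced sum instance in the center of the ellipsoid. This requires a passage from complex to real vectors, a stability estimate for a quartic polynomial, and the solution of coupled equations for the center and the radii.

The Bayesian proof in [1] builds on the frequentist one and takes six further lemmas. They bound the volume lost to truncation and recover the normalization constant of the posterior, using series for the incomplete gamma function, in order to compare two radii at exponential precision.

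We start instead from the Motzkin–Straus theorem [4], whose short proof we reproduce. Using it to show that sums of squares of quadratic forms are hard to maximize is an idea of Nesterov [5] and of Gurvits and Ioannou [6]; see Gharibian's account [7, Sec. 3]. The Gurvits–Ioannou reduction is the closest precursor of ours. It assigns the matrix $X_{ab}$ to each edge of a graph, which in the present language gives a flat ellipsoid. Tomography calls for a positive radius in every direction.

The additional directions cost nothing. By (1), they contribute a purity term, and the Motzkin–Straus optimizer maximizes that term as well. Both (1) and the Cauchy–Schwarz step also appear in [1, App. B].

Our main departure is on the Bayesian side. Ref. [1] detects the radius at which a growing ellipsoid first leaves $\mathcal S^+$. We use the radius at which it *covers* $\mathcal S^+$, and so never need the normalization constant. The required volume estimate is borrowed from the analysis of the center of gravity method [8, Sec. 2.1].

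Related hardness results concern containment of spectrahedra [9] and Bayesian updates with non-Gaussian likelihoods [10].

## 2. Orthodox Confidence Regions

### 2.1. The circumradius of state space

Both reductions start from the NP-complete problem CLIQUE [11]: given a simple graph $G$ on $\{1,\dots,d\}$ and an integer $2\le k\le d$, decide whether the clique number $\omega$ of $G$ is at least $k$.

Put $c_i=2$ if $\sigma_i=X_{ab}$ for an edge $\{a,b\}$ of $G$, and $c_i=1$ otherwise. We measure the distance from the maximally mixed state by

$$
F(\varrho)=\Big(\sum_i c_i^2\,x_i(\varrho)^2\Big)^{1/2}.
$$

**Lemma 1.** *Let $M_j=\sqrt{8-2/d-6/j}$ for $j\ge1$. Then*

$$
\max_{\varrho\in\mathcal S^+}F(\varrho)=M_\omega .
$$

The proof is in Appendix B. The numbers $M_j$ increase with $j$ and are less than $3$, so

$$
M_k-M_{k-1}=\frac{6}{k(k-1)(M_k+M_{k-1})}>\frac1{d^2}.
$$

We separate them with the efficiently computable rationals

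$$
\delta=\frac1{4d^2},\qquad s=\delta\big(\lceil M_{k-1}/\delta\rceil+1\big). \tag{2}
$$

Since $M_{k-1}+\delta\le s<M_{k-1}+2\delta<M_k-2\delta$, we have $0<s<3$ and

$$
\omega<k\ \Rightarrow\ M_\omega\le s-\delta,
\qquad
\omega\ge k\ \Rightarrow\ M_\omega>s+2\delta. \tag{3}
$$

### 2.2. Computational intractability of truncated ellipsoids

The most basic question about a truncated confidence ellipsoid is whether the truncation removed anything. This is Problem 1 of [1].

**Problem 1.** Given $\hat\varrho\in\mathcal S$, radii $R_i>0$ and a Bloch basis $\sigma_i$, decide whether the ellipsoid

$$
\mathcal C=\Big\{\hat\varrho+\sum_iR_iu_i\sigma_i:\ u\in\mathbb R^N,\ u^Tu\le1\Big\}
$$

contains a matrix outside $\mathcal S^+$.

**Theorem 1.** *Problem 1 is NP-hard. This remains true if $\hat\varrho=\mathbb 1/d$, every radius equals $R$ or $2R$ for some $R$, and the least eigenvalue attained on $\mathcal C$ is promised to have modulus at least $1/(12d^3)$.*

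The first sentence is [1, Thm. 2]. The second shows that the difficulty does not come from resolving exponentially small eigenvalues.

The reduction takes $R_i=c_i/(ds)$. The least eigenvalue attained on $\mathcal C$ is then exactly $(s-M_\omega)/(ds)$, and its sign decides CLIQUE. The calculation is in Appendix B.

## 3. Bayesian Credibility Regions

### 3.1. Truncated Gaussian posteriors

Let $\theta\in\mathcal S$, and let $\Sigma$ be a positive definite covariance matrix for the coordinates $x=(x_1,\dots,x_N)$. Other normalizations of the coordinates only rescale $\Sigma$. Write

$$
\|\varrho-\theta\|_\Sigma^2=\big(x(\varrho)-x(\theta)\big)^T\Sigma^{-1}\big(x(\varrho)-x(\theta)\big),
\qquad
\mathcal E(r)=\{\varrho\in\mathcal S:\|\varrho-\theta\|_\Sigma\le r\}.
$$

The truncated Gaussian $\pi^+$ is the probability measure on $\mathcal S^+$ whose density with respect to flat volume is proportional to $\exp(-\frac12\|\varrho-\theta\|_\Sigma^2)$. Its minimal-volume credible region of credibility $\alpha\in(0,1)$ is the highest-density set $\mathcal E(r_\alpha^+)\cap\mathcal S^+$, where

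$$
\pi^+\big(\mathcal E(r_\alpha^+)\big)=\alpha .
$$

### 3.2. Computational intractability

Finding this region amounts to finding one number. This is Problem 5 of [1].

**Problem 2.** Given $\theta$, $\Sigma$, $\alpha$ and an accuracy $\delta$ with $\delta^{-1}\in\mathbb N$, compute $r^+_\alpha$ to within $\delta$.

**Theorem 2.** *Problem 2 is NP-hard, so it has no polynomial time algorithm unless $\mathrm P=\mathrm{NP}$. This remains true if $\theta=\mathbb 1/d$, $\Sigma$ is diagonal with diagonal entries in $\{1,\frac14\}$, and $\delta=1/(4d^2)$.*

The proof, in Appendix C, makes a single call to Problem 2 and does not use Theorem 1. It has three steps:

1. Choose $\theta$ and $\Sigma$ so that $\|\varrho-\theta\|_\Sigma=F(\varrho)$.
2. Shrink $\mathcal S^+$ towards a maximizer of $F$. On the shrunken copy $F$ is close to $M_\omega$, and the posterior mass of the copy has an explicit lower bound.
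3. Take $1-\alpha$ below that bound. The credible region must then meet the copy, so $r^+_\alpha$ is close to $M_\omega$.

In [1, Thm. 3], hardness is expressed as an implication between the two problems. We recover that form too. Call $\eta>0$ a *margin* for an instance of Problem 1 if either $\mathcal C\subseteq\mathcal S^+$ or some element of $\mathcal C$ has an eigenvalue at most $-\eta$.

**Corollary 1.** *If Problem 2 has a polynomial time algorithm, then Problem 1, given with a margin $\eta$, can be decided in time polynomial in the size of the instance and in $\log(1/\eta)$.*

This covers what is proved in [1]. The reduction there is carried out for the balanced sum ellipsoids, for which [1, Lemma 6] supplies a margin. The wording of [1, Thm. 3] can also be read as including instances with no such margin. Appendix D obtains that stronger reading with the help of a recent result in complexity theory.

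## 4. Conclusion & Outlook

The two hardness results of [1] come from one geometric quantity, the circumradius of state space in a weighted Bloch norm. It determines how far a confidence ellipsoid around $\mathbb 1/d$ can grow before it leaves state space. It is also the limit of the credible radius as $\alpha\to1$.

As in [1], the statements concern the worst case, and the credibility is part of the input. Our Bayesian instances have $1-\alpha$ exponentially small. They say nothing about a fixed level such as $\alpha=0.95$, and they do not exclude approximations within a constant factor. Those are the regimes in which efficient algorithms would be most useful.

## Appendix A. Generalized Bloch Representation

Our basis consists of the matrices $X_{ab}$ and $-\mathrm i(|a\rangle\langle b|-|b\rangle\langle a|)$ for $a<b$, completed by $d-1$ diagonal matrices. All diagonal directions have weight $c_i=1$. Hence $F$, the ellipsoid and the posterior built from $G$ do not depend on the completion, and one may use the basis of [1, App. A].

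To make every entry rational, add isolated vertices to $G$ until $d=2^{2l+1}$ for some $l\ge0$. This preserves $\omega$ and multiplies $d$ by less than four. As diagonal elements, take $2^{-l}$ times the tensor products of $2l+1$ factors from $\{\mathbb 1_2,\sigma_z\}$, omitting the identity.

## Appendix B. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $E$ be the edge set of $G$. We first show the Motzkin–Straus inequality: for every probability vector $p$,

$$
f(p):=2\sum_{\{a,b\}\in E}p_ap_b\le1-\frac1\omega. \tag{B.1}
$$

Among the maximizers of $f$, choose one whose support $Q$ is smallest. Suppose two vertices of $Q$ are not adjacent. Then $f$ is affine under transfers of weight between them, so moving all their weight to one of the two gives a maximizer with smaller support. Hence $Q$ is a clique, and $f(p)=1-\sum_{a\in Q}p_a^2\le1-1/|Q|\le1-1/\omega$.

Now let $\varrho\in\mathcal S^+$. By (1) and $\operatorname{tr}X_{ab}\varrho=2\operatorname{Re}\varrho_{ab}$,

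$$
F(\varrho)^2=2\operatorname{tr}\varrho^2-\frac2d+12\sum_{\{a,b\}\in E}(\operatorname{Re}\varrho_{ab})^2 .
$$

Positivity gives $\operatorname{tr}\varrho^2\le1$ and $|\varrho_{ab}|^2\le\varrho_{aa}\varrho_{bb}$. Applying (B.1) to the diagonal of $\varrho$ yields

$$
F(\varrho)^2\le2-\frac2d+6\Big(1-\frac1\omega\Big)=M_\omega^2 .
$$

Equality holds for the pure state $\omega^{-1/2}\sum_a|a\rangle$, where $a$ runs over a largest clique. ∎

*Proof of Theorem 1.* Given $(G,k)$, let $\hat\varrho=\mathbb 1/d$ and $R_i=c_i/(ds)$, with $s$ as in (2). The least eigenvalue of a Hermitian matrix $A$ is $\min_{\tau\in\mathcal S^+}\operatorname{tr}\tau A$. By the Cauchy–Schwarz inequality and Lemma 1, the least eigenvalue attained on $\mathcal C$ is therefore

$$
\min_{\tau\in\mathcal S^+}\ \min_{u^Tu\le1}\Big(\frac1d+\frac1{ds}\sum_iu_i\,c_i\,x_i(\tau)\Big)
=\min_{\tau\in\mathcal S^+}\frac{s-F(\tau)}{ds}
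=\frac{s-M_\omega}{ds}.
$$

By (3), this is negative if and only if $\omega\ge k$, and its modulus is at least $\delta/(3d)=1/(12d^3)$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Given $(G,k)$, take $\delta$ and $s$ from (2). Put $t=\delta/6$ and

$$
\theta=\frac{\mathbb 1}d,\qquad \Sigma=\operatorname{diag}(c_i^{-2}),\qquad \alpha=1-\frac{t^N}{64}.
$$

The number $\alpha$ has $O(d^2\log d)$ bits, and $\|\varrho-\theta\|_\Sigma=F(\varrho)$.

By Lemma 1 there is a state $\tau$ with $F(\tau)=M_\omega$. By convexity,

$$
K=(1-t)\,\tau+t\,\mathcal S^+
$$

is a subset of $\mathcal S^+$. On $K$, the triangle inequality gives

$$
F\ge(1-t)M_\omega-tM_\omega>M_\omega-\delta .
$$

On all of $\mathcal S^+$ we have $F^2<8$, so the unnormalized density $\mathrm e^{-F^2/2}$ lies between $\mathrm e^{-4}$ and $1$. Since $\mathrm e^4<64$,

$$
\pi^+(K)\ge \mathrm e^{-4}\,\frac{\operatorname{Vol}K}{\operatorname{Vol}\mathcal S^+}=\mathrm e^{-4}t^N>1-\alpha .
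$$

The ellipsoid $\mathcal E(M_\omega-\delta)$ misses $K$, so its mass is less than $\alpha$. The ellipsoid $\mathcal E(M_\omega)$ contains $\mathcal S^+$, so its mass is $1$. Therefore

$$
M_\omega-\delta<r_\alpha^+<M_\omega .
$$

Any valid answer $\tilde r$ to Problem 2 thus satisfies $M_\omega-2\delta<\tilde r<M_\omega+\delta$. By (3), $\tilde r>s$ if and only if $\omega\ge k$. ∎

*Proof of Corollary 1.* By Theorem 2, the hypothesis gives $\mathrm P=\mathrm{NP}$, so it suffices to exhibit short certificates for $\mathcal C\not\subseteq\mathcal S^+$. Take a vector $u$ that produces an eigenvalue at most $-\eta$. Round its coordinates towards zero to multiples of $\eta/(4\sum_iR_i)$. This keeps $u^Tu\le1$. Since $\sigma_i$ has operator norm at most $\sqrt2$, the resulting matrix has an eigenvalue below $-\eta/2$, which can be checked in polynomial time. ∎

## Appendix D. Instances without a margin

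This supplement goes beyond what is proved in [1]. It uses two outside results.

* Counting the linear extensions of a finite partial order is #P-complete [12].
* Deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution lies in the counting hierarchy $\mathrm{CH}=\mathrm{PP}\cup\mathrm{PP}^{\mathrm{PP}}\cup\cdots$ [13, Thm. 1], [14].

The second result comes from two recent preprints. It enters only in the second sentence of the following statement.

**Proposition 1.** *Problem 2 is #P-hard. Consequently, if it has a polynomial time algorithm, then so does Problem 1 on all instances.*

The proof combines the link between linear extensions and volumes used in [12] with an idea from [1, Lemma 10]: a small credible region reveals the normalization constant.

*Proof.* Let $\prec$ be a partial order on $\{1,\dots,n\}$ with $L$ linear extensions. We may assume that it has at least one relation. List all relations as $a_j\prec b_j$ for $j=1,\dots,d-1$, with repetitions so that $d$ is an odd power of two, and use the rational basis of Appendix A.

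Put $\epsilon=1/(20\,d\,n!)$. Let $g\in\mathbb R^n$ and $z\in\mathbb R^N$ be independent standard Gaussian vectors, and let $\Delta_j=g_{b_j}-g_{a_j}$. All orderings of the coordinates of $g$ are equally likely, so the $\Delta_j$ are all positive with probability $L/n!$. Define $\varrho=D+\epsilon^3Y$, where

$$
D=\operatorname{diag}\Big(\epsilon\Delta_1,\dots,\epsilon\Delta_{d-1},\,1-\epsilon\sum_j\Delta_j\Big),
\qquad
Y=\mathbb 1-d\,|d\rangle\langle d|+\sum_iz_i\sigma_i .
$$

This is a Gaussian on $\mathcal S$ with mean $\theta\ge\epsilon^3\mathbb 1$ and positive definite covariance $\Sigma$. Both are rational and computable in polynomial time. Let $q=\mathbb P(\varrho\ge0)$, and write $\|\cdot\|$ for the operator norm.

*Step 1: $q$ determines $L$.* Each $\Delta_j$ has variance $2$ and density at most $\frac12$, and $\mathbb E\|Y\|\le d+\sqrt{2N}\le3d$. The union bound and Markov's inequality give

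$$
\mathbb P\big(\min_j|\Delta_j|\le\epsilon\big)\le d\epsilon,\qquad
\mathbb P\Big(\epsilon\sum_j|\Delta_j|\ge\tfrac12\Big)\le3d\epsilon,\qquad
\mathbb P\big(\|Y\|\ge1/\epsilon\big)\le3d\epsilon .
$$

Outside these events, the last diagonal entry of $D$ is positive, and every diagonal entry has modulus greater than $\epsilon^2>\|\epsilon^3Y\|$. In that case $\varrho\ge0$ if and only if all $\Delta_j$ are positive. Hence $|q-L/n!|\le7d\epsilon$.

*Step 2: Problem 2 determines $q$.* Write $\varrho=\theta+T(g,z)$ with $T$ linear. Then $\|T(g,z)\|\le\sqrt2\,d\epsilon\,\|(g,z)\|_2\le\|(g,z)\|_2$. The set $\mathcal E(r)-\theta$ is the image under $T$ of the Euclidean ball of radius $r$. It follows that $\mathcal E(\epsilon^3)\subseteq\mathcal S^+$.

The probability $\Phi(r)=\mathbb P(\varrho\in\mathcal E(r))$ is the standard Gaussian measure of a centered ball of radius $r$ in $\mathbb R^N$. As $N$ is odd,

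$$
\kappa r^N\mathrm e^{-r^2/2}\le\Phi(r)\le\kappa r^N,\qquad \kappa=\frac{\sqrt{2/\pi}}{N!!}<1 .
$$

The ball contains the cube $[-r/N,r/N]^N$, which gives $\Phi(r)>(r/(2N))^N$ for $0<r\le1$.

Choose $\alpha=(\epsilon^3/(2N))^N$. Then $\pi^+(\mathcal E(\epsilon^3))=\Phi(\epsilon^3)/q>\alpha$. So $r=r^+_\alpha$ is less than $\epsilon^3$, and $\alpha=\Phi(r)/q$. Therefore

$$
q\le\kappa r^N/\alpha\le q\,\mathrm e^{r^2/2}\le q+\epsilon .
$$

Approximate $r$ and $\kappa$ by numbers in $[0,1]$ to within $\alpha\epsilon/N$, using one call to Problem 2 for $r$. This takes polynomially many bits and gives $\kappa r^N/\alpha$ to within $2\epsilon$. We thus know $L/n!$ to within $(7d+3)\epsilon<1/(2\,n!)$, and rounding yields $L$. This proves #P-hardness.

A polynomial time algorithm for Problem 2 now implies $\mathrm{PP}=\mathrm P$, and by induction $\mathrm{CH}=\mathrm P$. Problem 1 asks whether there are $u\in\mathbb R^N$ and $\psi\in\mathbb C^d$ with

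$$
u^Tu\le1,\qquad \langle\psi|\,\hat\varrho+\sum_iR_iu_i\sigma_i\,|\psi\rangle<0 .
$$

These are polynomial inequalities with rational coefficients in $N+2d$ real variables. By [13, 14], Problem 1 lies in $\mathrm{CH}$, and hence in $\mathrm P$. ∎
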